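# The Consistency Threshold of Weighted Least Squares Regression with Double Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regression of a bounded response under independent double censoring, with inverse probability weights computed from a self-consistent estimator. The response and the censoring times have continuous laws, and each value of the response is observed exactly with probability at least $b$. Laroussi and Boustila proved consistency for fixed $b$. We determine how fast $b$ may decrease with the sample size $n$. In the linear model with a binary covariate, the estimator is uniformly consistent if and only if $nb^{3/2}\to\infty$, whichever self-consistent estimator is used. With the true weights, $nb\to\infty$ is enough. The upper bound extends to classes of Vapnik–Chervonenkis dimension $o(nb)$, up to their approximation error. For small $b$ and large $n$, the minimax $L_1$ error for the weights has exact order $\min\{1,(nb^{3/2})^{-1/2}\}$, and every self-consistent estimator attains it. Finally, when the censoring law is unknown, no method that discards the covariates of censored observations can lower the threshold $n^{-2/3}$ by more than a factor of order $(\log n)^{4/3}$.

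**Keywords:** Regression function, double censoring, self-consistent estimator, positivity, minimax lower bound.

## 1. Introduction

Least squares is a standard way of estimating a regression function $r(x)=\mathbb E(Y\mid X=x)$. When the response is censored, a common remedy is to keep the exact observations and to weight each one by the inverse of its estimated probability of being exact.

Under double censoring, the response is seen only when it falls in a random window $(L,R]$. Turnbull [11] introduced self-consistent estimators of its distribution. Their asymptotic theory is due to Chang and Yang [2], Chang [1], and Gu and Zhang [3]. They need not be unique, and Mykland and Ren [7] characterized those that maximize the likelihood.

Linear regression with doubly censored responses was studied by Zhang and Li [15] and by Ren and Gu [8]. Nonparametric least squares was treated by Kohler, Máthé and Pintér [5] for right censored data, and by Kebabi, Laroussi and Messaci [4] for twice censored data. Laroussi and Boustila [6] proved strong consistency under double censoring with self-consistent weights. Their hypothesis $H_3$ requires $\mathbb P(L<t\le R)\ge b>0$. These results concern a fixed censoring law, and to our knowledge none determines how small $b$ may be for a given sample size.

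We answer this question. A sample contains at least $nb$ exact observations on average, which suggests the threshold $b\asymp 1/n$. The correct threshold is $b\asymp n^{-2/3}$. Section 4 gives finite-sample upper bounds for every self-consistent estimator. Section 5 gives an example showing that the threshold is exact, followed by lower bounds for other weights and other estimators.

Our last lower bound is related to the work of Robins and Ritov [9] on unknown, irregular selection probabilities. It uses moment matching, as in Wu and Yang [13] and Zeng, Balakrishnan, Han and Kennedy [14]. The additional difficulty here is that censored observations carry information about the selection probability, and the construction must hide it.

## 2. Framework of the Study

We observe $n$ independent copies of $(X,Z,A)$, where $Z=\max(L,\min(Y,R))$ and

$$A=0\ \text{ if } L<Y\le R,\qquad A=1\ \text{ if } Y>R,\qquad A=2\ \text{ if } Y\le L.$$

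Let $\mu,\lambda,\rho$ be the laws of $X,L,R$. Let $F$ be the distribution function of $Y$, and put $S=1-F$ and

$$\pi(t)=\mathbb P(L<t\le R)=\lambda(-\infty,t)-\rho(-\infty,t).$$

For $0<b\le1$, let $\mathcal P(b)$ be the set of laws satisfying the following assumptions.

- **Bounds:** $0\le Y\le1$, and $L\le R$ are real-valued.
- **Independence:** $(L,R)$ is independent of $(X,Y)$.
- **Regularity:** $Y$, $L$ and $R$ have continuous distributions.
- **Positivity:** $\pi\ge b$ on $[0,1]$.

The last assumption is $H_3$, imposed on the range of $Y$. In [6] independence is stated conditionally on $X$. We use the unconditional form, which makes the true weights unbiased. Our lower bounds hold a fortiori in the larger model.

Any two continuous laws $\lambda,\rho$ with $\pi\ge0$ are the marginals of a pair $L\le R$, by the quantile coupling. The measures $Q_a(dt)=\mathbb P(Z\in dt,A=a)$ are

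$$dQ_0=\pi\,dF,\qquad dQ_1=S\,d\rho,\qquad dQ_2=F\,d\lambda,$$

and $Q_a^n$ denotes their empirical versions. The letters $c,C$ stand for positive absolute constants, and

$$\Lambda=nb^{3/2}.$$

## 3. Least Squares Estimation

Let $\hat F=1-\hat S$ be a distribution function with $\hat F(Z_i)>0$ when $A_i=2$ and $\hat S(Z_i)>0$ when $A_i=1$. Define the left-continuous step function

$$\hat\pi(t)=1-\int_{u<t}\frac{Q_1^n(du)}{\hat S(u)}-\int_{u\ge t}\frac{Q_2^n(du)}{\hat F(u)}. \tag{3.1}$$

We call $\hat F$ *self-consistent* if it equals the average of the conditional laws of the $Y_i$ given $(Z_i,A_i)$, computed under $\hat F$. As an identity between measures, this reads

$$\hat\pi\,d\hat F=dQ_0^n. \tag{3.2}$$

A *self-consistent estimator* is any measurable choice of a solution, for example the maximum likelihood estimator.

Almost surely there are no ties. An atom of $\hat F$ at a censored $Z_i$ can be moved slightly to the left without changing $\hat\pi$, so we assume there is none. The setting is then symmetric under $t\mapsto1-t$, which exchanges the two kinds of censoring.

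The true and estimated weights are

$$w_i=\frac{\mathbb 1_{\{A_i=0\}}}{\pi(Z_i)},\qquad \hat w_i=\frac{\mathbb 1_{\{A_i=0\}}}{\hat\pi(Z_i)},$$

both being zero for censored observations. The $\hat w_i$ are the weights of [6]. By (3.1) and (3.2),

$$\hat w_i=n\hat F\{Z_i\}\ge1\quad\text{if }A_i=0,\qquad\qquad \frac1n\sum_i\hat w_i\le1. \tag{3.3}$$

Let $\mathcal F_n$ be a class of functions whose subgraphs have Vapnik–Chervonenkis dimension at most $\mathcal V_n$, where $\mathcal V_n\ge1$. The estimator $r_n$ is obtained by minimizing $\sum_i\hat w_i(Z_i-f(X_i))^2$ over $f\in\mathcal F_n$ and truncating the minimizer to $[0,1]$. As usual, we assume that the minimum is attained and that the suprema below are measurable. We write $\|\cdot\|$ for the norm of $L_2(\mu)$.

## 4. Consistency of the Estimator

### 4.1. Two lemmas

Let $\mathbb P_y$ be the law of the sample given that one specified observation is uncensored and equal to $y$. Put $\Delta=\hat\pi-\pi$.

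**Lemma 4.1.** *Fix $a\in\{0,1,2\}$, numbers $\theta,x>0$, and a deterministic function $f$ with $0\le f\le1/\theta$. Each of the inequalities*

$$\int_{(y,t]}f\,dQ_a^n\le\int_{(y,t]}(f+\theta f^2)\,dQ_a+\frac{x}{n\theta},$$

$$\int_{(y,t]}f\,dQ_a^n\ge\int_{(y,t]}(f-\theta f^2)\,dQ_a-\frac{x}{n\theta}$$

*holds for all $t>y$ with $\mathbb P_y$-probability at least $1-4e^{-x}$. The same is true for the intervals $[t,y)$, $t<y$.*

**Proof.** Replace the other $n-1$ observations by $N$ observations, where $N$ is Poisson with mean $n$, and keep the normalization $1/n$. Then

$$\exp\Big\{\pm n\theta\int_{(y,t]}f\,dQ^n_a-n\int_{(y,t]}(e^{\pm\theta f}-1)\,dQ_a\Big\}$$

is a positive martingale in $t$ with mean one. Since $e^u-1\le u+u^2$ for $|u|\le1$, the maximal inequality bounds each failure probability by $e^{-x}$.

Failure of the first inequality is preserved when observations are added, and failure of the second when they are removed. Both $\mathbb P(N\ge n-1)$ and $\mathbb P(N\le n-1)$ are at least $1/4$, which gives the claim. □

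The next lemma rests on a feedback in (3.1) and (3.2). If $\hat\pi$ is too large, then $\hat F$ grows too slowly, and this keeps $\hat\pi$ too large. A large error would therefore prevent $\hat F$ from having total mass one.

**Lemma 4.2.** *Let $M>0$, $x\ge1$, $z=nM^2/x$ and $\kappa\ge6M/z$. Put $dV_M=dF/(\pi+M)$. Suppose that $u_-<y<u_+$ satisfy*

$$V_M(u_-,y]=V_M(y,u_+]=\frac{12}z,\qquad(\lambda+\rho)[u_-,u_+]\le\kappa z,$$

*and that $\kappa\le F\le1-\kappa$ on $[u_-,u_+]$. Then, for every self-consistent estimator,*

$$\mathbb P_y\{\Delta(y)>16M\}\le24e^{-x}.$$

**Proof.** Suppose $\Delta(y)>16M$. Then $\hat F\{y\}\le1/(nM)\le M/z$. Hence either $\hat F(y)\le F(y)+M/z$ or $\hat F(y-)\ge F(y)-M/z$. By symmetry, it suffices to exclude the first case outside an event of probability $12e^{-x}$.

Put $d=3M/z$, and define

$$B=F+d\ \text{ on }(y,u_+],\qquad B=F-d\ \text{ on }(u_+,\infty).$$

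Since $\kappa\ge2d$, we have $d\le B\le1-d$.

*First step: uncensored observations.* Apply the first inequality of Lemma 4.1 with $a=0$, $f=1/(\pi+M)$ and $\theta=M/2$. Since $(f+\theta f^2)\pi\le1-Mf/2$, we obtain

$$\int_{(y,t]}\frac{dQ_0^n}{\pi+M}\le F(t)-F(y)-\frac M2V_M(y,t]+\frac{2M}z\qquad(t>y).$$

Together with (3.2) and $\hat F(y)\le F(y)+M/z$, this gives

$$\Delta\ge M\text{ on }[y,t]\quad\Longrightarrow\quad\hat F\le B\text{ on }(y,t]. \tag{4.1}$$

*Second step: censored observations.* Take $\theta=d/2$, $f_2=1/B$ and $f_1=1/(1-B)$. Write $\eta_a=d\cdot f_a\in(0,1]$. On $(u_+,\infty)$,

$$(f_2-\theta f_2^2)F=(1+\eta_2)(1-\eta_2/2)\ge1,$$

$$(f_1+\theta f_1^2)S=(1-\eta_1)(1+\eta_1/2)\le1.$$

On $(y,u_+]$, the same two quantities are

$$(1-\eta_2)(1-\eta_2/2)\ge1-\frac{4d}\kappa,\qquad(1+\eta_1)(1+\eta_1/2)\le1+\frac{4d}\kappa.$$

Two more applications of Lemma 4.1 give, for all $t>y$,

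$$\begin{aligned}\int_{(y,t]}\frac{dQ_2^n}{B}-\int_{(y,t]}\frac{dQ_1^n}{1-B}&\ge\pi(t)-\pi(y)-4dz-\frac{4x}{nd}\\&\ge\pi(t)-\pi(y)-14M.\end{aligned} \tag{4.2}$$

*Third step: the contradiction.* Let $\tau=\sup\{t:\Delta\ge M\text{ on }[y,t]\}$. If $\tau<\infty$, left continuity gives $\Delta\ge M$ on $[y,\tau]$. Then (3.1), (4.1) and (4.2) yield

$$\Delta(\tau+)\ge\Delta(y)-14M>2M,$$

contrary to the definition of $\tau$. Hence $\tau=\infty$, and (4.1) gives $\hat F\le1-d$ everywhere. This is impossible for a distribution function. □

### 4.2. Result and proof

**Theorem 4.3.** *For every law in $\mathcal P(b)$ and every self-consistent estimator,*

$$\mathbb E\,\frac1n\sum_{i=1}^n|\hat w_i-w_i|\le\frac{C}{\sqrt{nb^{3/2}}}, \tag{4.3}$$

*and*

$$\mathbb E\|r_n-r\|^2\le\inf_{\substack{f\in\mathcal F_n\\0\le f\le1\ \mu\text{-a.e.}}}\|f-r\|^2+C\sqrt{\frac{\mathcal V_n}{nb}}+\frac{C}{\sqrt{nb^{3/2}}}. \tag{4.4}$$

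*If the true weights are used, (4.4) holds without its last term.*

**Proof.** We proceed in three steps.

*First step: reduction to one side.* We have $\mathbb Ew_i=1$. By (3.3), the left side of (4.3) is at most $2$, so we may assume $\Lambda\ge1$. The same two facts bound it by $\frac2n\sum_i\mathbb E(w_i-\hat w_i)_+$. Moreover,

$$\mathbb E(w_i-\hat w_i)_+=\int\mathbb E_y\frac{\Delta_+(y)}{\pi(y)+\Delta_+(y)}\,F(dy).$$

Since $\Delta\le1$,

$$\frac{\Delta_+}{\pi+\Delta_+}\le\int_0^{\Delta_+}\frac{ds}{\pi+s}\le16\int_0^1\frac{\mathbb 1_{\{\Delta>16M\}}}{\pi+M}\,dM.$$

It therefore suffices to show that $\int_0^1J(M)\,dM\le C\Lambda^{-1/2}$, where

$$J(M)=\int\mathbb P_y\{\Delta(y)>16M\}\,V_M(dy).$$

*Second step: integration of Lemma 4.2.* Fix $M,x,z,\kappa$ as in that lemma. The measure $V_M$ is continuous, and $dV_M\le dF/b$. The points $y$ at which the lemma does not apply are of three kinds.

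1. Points outside the interval $\{\kappa\le F\le1-\kappa\}$. They have $V_M$-measure at most $2\kappa/b$.
2. Points of this interval within $V_M$-distance $12/z$ of one of its ends. They have measure at most $24/z$.
3. Remaining points for which $(\lambda+\rho)[u_-(y),u_+(y)]>\kappa z$.

A fixed $t$ belongs to $[u_-(y),u_+(y)]$ for a set of $y$ of measure at most $24/z$. By Fubini's theorem and Markov's inequality, the points of the third kind have measure at most $48/(\kappa z^2)$. Thus

$$J(M)\le\frac{24e^{-x}+2\kappa}{b}+\frac{24}z+\frac{48}{\kappa z^2}.$$

Write $M=sb\Lambda^{-1/2}$. For $s\le1$ we use $bJ(M)\le1$. For $s>1$ we take $x=\sqrt s$, so that $z=s^{3/2}b^{1/2}$, and

$$\kappa=s^{-3/2}+\frac{6M}z=s^{-3/2}+6\sqrt{\frac{b}{s\Lambda}}.$$

It follows that

$$bJ(M)\le24e^{-\sqrt s}+74s^{-3/2}+12\sqrt{\frac b{s\Lambda}}.$$

The first two terms are integrable on $(1,\infty)$. The integral of the last over $0<s\le\sqrt\Lambda/b$ is $24\Lambda^{-1/4}\le24$. Since $dM=b\Lambda^{-1/2}ds$, this proves (4.3).

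*Third step: the regression bound.* We use the decomposition of [6]. Let $\mathcal G_n$ be the class $\mathcal F_n$ truncated to $[0,1]$. Truncation does not increase the weighted empirical risk. Hence $\|r_n-r\|^2$ is at most the infimum in (4.4) plus

$$\frac2n\sum_i|\hat w_i-w_i|+2\sup_{g\in\mathcal G_n}\Big|\frac1n\sum_iw_i(g(X_i)-Z_i)^2-\mathbb E(g(X)-Y)^2\Big|.$$

By independence, the supremum is that of a centered empirical process. Its class has envelope $w_1$, and $\mathbb Ew_1^2\le1/b$.

For every probability measure, the $L_2$ covering numbers of this class at radius $\epsilon$ times the norm of the envelope are at most $(C/\epsilon)^{C\mathcal V_n}$. This follows from [12, Theorem 2.6.7], applied to $\mathcal G_n$ under the measure reweighted by $w_1^2$. The uniform entropy inequality [12, Theorem 2.14.1] then bounds the expected supremum by $C(\mathcal V_n\mathbb Ew_1^2/n)^{1/2}$. This proves (4.4) and the last assertion. □

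## 5. Lower Bounds

In this section $b_0>0$ and $n_0$ are absolute constants.

### 5.1. Linear model

Let $\mathcal P_2(b)$ consist of the laws in $\mathcal P(b)$ with $X\in\{0,1\}$. For these laws the linear model is correctly specified.

**Theorem 5.1.** *For $b\le b_0$ and $n\ge n_0$, there is a law in $\mathcal P_2(b)$ such that*

$$\mathbb E\|r_n-r\|^2\ge c\min\Big\{1,\frac1{nb^{3/2}}\Big\}$$

*for every self-consistent estimator and every class $\mathcal F_n$ containing the affine functions.*

**Proof.** The class $\mathcal P_2(b)$ grows as $b$ decreases. Replacing $b$ by $\max(b,n^{-2/3})$, we may assume $\Lambda\ge1$. By the choice of $b_0$ and $n_0$, the new $b$ is still as small as we need.

*First step: the example.* Put

$$K=10^7,\qquad\ell=Kb,\qquad\varepsilon=\frac1{n\ell^{3/2}}\le1.$$

Let $\pi(t)=b+\frac12\operatorname{dist}(t,\ell\mathbb Z)$ on $[0,\frac12]$. Let $\pi=\frac18$ on $[\frac34,1]$, and interpolate linearly in between. On $[0,\frac12]$ we have $b\le\pi\le\ell$.

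To realize this function, give $\lambda$ and $\rho$ the densities $\frac18+(\pi')_+$ and $\frac18+(\pi')_-$ on $[0,1]$. Give $\lambda$ the mass $b$, uniformly on $[-1,0]$, and spread the remaining mass of each law uniformly on $[1,2]$.

Let $Y$ have density $\varepsilon$ on $[0,\frac12]$, with its remaining mass uniform on $[\frac34,1]$. Set

$$E=\{t\in[\tfrac18,\tfrac38]:\pi(t)\le2b\},\qquad q=\mathbb P(Y\in E).$$

For small $b$ we have $\varepsilon/(2K)\le q\le\varepsilon/4$. Choose an interval $E'\subset[\frac78,1]$ with $\mathbb P(Y\in E')=q$, and let $X=\mathbb 1_{\{Y\in E\cup E'\}}$. Then $\mu\{1\}=2q$ and $r(1)\le11/16$.

*Second step: the atoms of $\hat F$ in $E$ are small.* We claim that, for $y\in E$,

$$\mathbb P_y\{\hat F\{y\}>4m\}\le18e^{-n\ell m/64}\qquad\text{if }\ \varepsilon\sqrt{200\ell}\le m\le\varepsilon/32. \tag{5.1}$$

Put $h=m/\varepsilon$ and $x=nmh^2/1000$. Then $\ell\le h^2/200$ and $x\ge n\ell m/5$. We may assume $x\ge1$, since (5.1) is trivial otherwise.

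If $\hat F\{y\}>4m$, then $\hat F(y)>F(y)+2m$ or $\hat F(y-)<F(y)-2m$. By monotonicity, one of the following holds:

- (i) $\hat F\ge B:=F+m$ on $(y,y+h]$;
- (ii) $\hat F\le B:=F-m$ on $[y-h,y)$.

On these intervals, take $f_2=1/B$, $f_1=1/(1-B)$ and $\theta=m/2$. We have $h\le mf_2\le\frac12$ and $mf_1\le1$. The computation in the second step of Lemma 4.2 gives

$$(f_2+\theta f_2^2)F\le1-h/4,\qquad(f_1-\theta f_1^2)S\ge1\qquad\text{in case (i)},$$

$$(f_2-\theta f_2^2)F\ge1+h/4,\qquad(f_1+\theta f_1^2)S\le1\qquad\text{in case (ii)}.$$

Apply Lemma 4.1 four times and use (3.1). Recall that $\hat\pi(y)\le1/(4nm)$ and that $\lambda$ has density at least $\frac18$. Outside an event of probability $16e^{-x}$, on the side of $y$ given by (i) or (ii), we obtain

$$\hat\pi(t)\le\hat\pi(y)+\pi(t)-\pi(y)-\frac{h|t-y|}{32}+\frac{4x}{nm}.$$

For $h/2\le|t-y|\le h$, the right side is at most $\ell+5x/(nm)-h^2/64<0$. By (3.2), one of two fixed intervals of length $h/2$ then contains no uncensored observation.

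At least half of each interval is covered by full periods of $\pi$, over which the mean of $\pi$ is at least $\ell/8$. Each interval therefore has $Q_0$-mass at least $m\ell/32$. It contains no uncensored observation with probability at most $e^{-n\ell m/64}$. This proves (5.1).

*Third step: the fitted value.* Integration of (5.1) gives

$$\mathbb E_y\min(\hat F\{y\},\varepsilon/8)\le4\varepsilon\sqrt{200\ell}+\frac{4608}{n\ell}\le\frac{5000}{n\ell}.$$

The expected number of uncensored observations in $E$ is at most $2nbq$. So the sum of their atoms, each truncated at $\varepsilon/8$, has mean at most $10^4q/K=q/1000$.

By (5.1), the probability that one of these atoms exceeds $\varepsilon/8$ is at most

$$36\,nbq\,e^{-n\ell\varepsilon/2048}\le36\,\ell^{-1/2}\exp(-\ell^{-1/2}/2048),$$

which tends to zero with $b$.

Let $W$ and $W'$ be the sums of $\hat w_i/n$ over $Z_i\in E$ and over $Z_i\in E'$. By Markov's inequality, $W\le q/96$ with probability at least $4/5$ when $b$ is small. By (3.3), $W'\ge Q_0^n(E')$. Since $Q_0(E')=q/8$ and $nq\ge\ell^{-3/2}/(2K)$, we also have $W'\ge q/16$ with probability at least $4/5$.

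The value $r_n(1)$ is the weighted mean of the uncensored responses in $E\cup E'$. When both events occur,

$$r_n(1)\ge\frac78\cdot\frac{W'}{W+W'}\ge\frac34\ge r(1)+\frac1{16}.$$

Hence $\mathbb E\|r_n-r\|^2\ge q/256\ge c/\Lambda$. □

Theorems 4.3 and 5.1 together give the threshold.

**Corollary 5.2.** *Let $\mathcal F_n$ be the class of affine functions and let $b_n\in(0,1]$. For any sequence of self-consistent estimators,*

$$\sup_{\mathcal P_2(b_n)}\mathbb E\|r_n-r\|^2\to0\quad\Longleftrightarrow\quad n^{2/3}b_n\to\infty.$$

*With the true weights, $nb_n\to\infty$ is sufficient.*

### 5.2. Other weights

The remaining results use a family of laws in which $\pi$ varies while $Q_1$ and $Q_2$ stay fixed up to normalization.

Fix $k\ge1$, $h=1/k$, $0<\beta\le\frac12$, and parameters $\omega_0,\dots,\omega_{k-1}\in[0,h^2/2]$. Divide the block $[jh,(j+1)h]$ into five equal consecutive intervals $I_1,\dots,I_5$. Put $a_2=jh+h/4$ and $a_4=jh+3h/4$. Define $v_2,v_4\in(0,1)$ by

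$$v_2=a_2-\frac{\omega_j}h\,v_2(1-v_2),\qquad v_4=a_4+\frac{\omega_j}h\,v_4(1-v_4). \tag{5.2}$$

The solutions exist and are unique, because $v\mapsto a/v-(1-a)/(1-v)$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$. They satisfy $|v_i-a_i|\le\omega_j/(4h)\le h/8$.

Let $F(jh)=jh$ for all $j$. Let $F=v_i$ on $I_i$ for $i=2,4$, and let $F$ be linear on $I_1,I_3,I_5$.

For $i=2,4$, define measures $\lambda^\circ,\rho^\circ$ to be uniform on $I_i$, with

$$\lambda^\circ(I_i)=\frac{ha_i}{v_i},\qquad\rho^\circ(I_i)=\frac{h(1-a_i)}{1-v_i}.$$

Add a uniform mass $\beta$ to $\lambda^\circ$ on $[-1,0]$ and to $\rho^\circ$ on $[1,2]$.

By (5.2), the signed measure $\lambda^\circ-\rho^\circ$ gives mass $\omega_j$ to $I_2$ and $-\omega_j$ to $I_4$. The corresponding function $\pi^\circ$ thus equals $\beta$ on $I_1\cup I_5$ and $\beta+\omega_j$ on $I_3$. It is at least $\beta$ on $[0,1]$.

The measures $Q_2^\circ=F\lambda^\circ$ and $Q_1^\circ=S\rho^\circ$ do not depend on $\omega$. The measure $Q_0^\circ=\pi^\circ dF$ is uniform on each of $I_1,I_3,I_5$, with masses

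$$g_1=\beta(v_2-jh),\qquad g_3=(\beta+\omega_j)p_j,\qquad g_5=\beta((j+1)h-v_4), \tag{5.3}$$

where $p_j=v_4-v_2\in[h/2,\ h/2+\omega_j/(2h)]$.

The measures $\lambda^\circ$, $\rho^\circ$ and $Q_0^\circ+Q_1^\circ+Q_2^\circ$ have the same total mass,

$$G=2+\beta+\sum_j\omega_jp_j\in[2,3].$$

Taking $\lambda=\lambda^\circ/G$ and $\rho=\rho^\circ/G$ gives a law in $\mathcal P(\beta/3)$.

**Theorem 5.3.** *For $b\le b_0$ and $n\ge n_0$, any weights $\tilde w_1,\dots,\tilde w_n$ computed from the sample satisfy*

$$\sup_{\mathcal P(b)}\mathbb E\,\frac1n\sum_i|\tilde w_i-w_i|\ge c\min\Big\{1,\frac1{\sqrt{nb^{3/2}}}\Big\}.$$

*In this range, every self-consistent estimator therefore attains the minimax order.*

**Proof.** As before, assume $\Lambda\ge1$. We follow Assouad's method (see [10]). Take $X=0$, $\beta=3b$ and $k=\lfloor(2\beta)^{-1/2}\rfloor$. Let $\omega_j\in\{0,\delta\beta\}$, where $\delta=c_1\Lambda^{-1/2}$ and $c_1\le1$.

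Consider two parameter vectors that differ only in coordinate $j$. Their measures $Q_a^\circ$ differ only through the three masses (5.3), by relative amounts at most $2\delta$. The squared Hellinger distance between the normalized laws is therefore at most $C\delta^2\beta h\le Cc_1^2/n$. For small $c_1$, the laws of $n-1$ observations are within $\frac12$ in total variation.

On the interval $I_3$ of block $j$, we have $1/\pi=G/(\beta+\omega_j)$. The two values of $G$ differ by at most $\delta\beta h$, so the two values of $1/\pi$ differ by at least $\delta/(2\beta)$. For $y\in I_3$, the average over the two laws of $\mathbb E_y|\tilde w_i-1/\pi(y)|$ is thus at least $\delta/(8\beta)$.

Under both laws, $Q_0$ is uniform on $I_3$ with mass at least $\beta h/6$. Integrating in $y$, summing over the $k$ blocks and averaging over $\omega$ gives the lower bound $\delta/48$. □

### 5.3. Other estimators

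Call an estimator *complete-case* if it is a function of $(Z_i,A_i,X_i\mathbb 1_{\{A_i=0\}})_{i\le n}$. It may use all observed times and indicators, but it uses covariates only for uncensored observations. Least squares with any weights computed from $(Z_i,A_i)_{i\le n}$ and vanishing on censored observations is of this kind.

**Theorem 5.4.** *If $n\ge n_0$ and $b\le c\,n^{-2/3}(\log n)^{-4/3}$, then every complete-case estimator $\tilde r_n$ satisfies*

$$\sup_{\mathcal P_2(b)}\mathbb E\|\tilde r_n-r\|^2\ge c.$$

**Proof.** We construct two priors that separate the regression functions and give almost the same law to the complete-case data.

*First step: the priors.* Let $D=\lceil\log n\rceil\ge2$. Rescale the Chebyshev polynomial of degree $D$ to $[D^{-2},1]$, and call it $T$. Let $t_0,\dots,t_D$ be its extremal points. Let $c_i$ be the value at $0$ of the Lagrange basis polynomial attached to $t_i$. Then

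$$\sum_ic_i=1,\qquad\sum_ic_it_i^s=0\quad(1\le s\le D).$$

The signs of the $c_i$ alternate, so

$$\sum_i|c_i|=|T(0)|\le\Big(\frac{D+1}{D-1}\Big)^D\le9.$$

Let $\sigma=\sum_ic_i\delta_{t_i}/\sum_i|c_i|$. Then $|\sigma|$ is a probability measure, $\int d\sigma\ge1/9$, and the moments of $\sigma$ of orders $1,\dots,D$ vanish.

In the family of Section 5.2, let $k$ be the smallest even integer at least $(n/D)^{1/3}$, and put

$$U=h^2/100,\qquad\beta=U/D^2.$$

Our assumption ensures $b\le\beta/3$. Draw $\xi_j$ independently from $|\sigma|$, and set $\omega_j=U\xi_j-\beta$. Let $s_j$ be the sign of $\sigma\{\xi_j\}$. Let $e_j=-1$ for blocks in $[0,\frac12]$ and $e_j=1$ for the others.

For $\vartheta\in\{-1,1\}$, define the prior $\Pi_\vartheta$ by setting $2X-1=\vartheta s_je_j$ when $Y$ lies in the interval $I_3$ of block $j$. For other values of $Y$, let $X$ be a fair coin.

*Second step: separation.* Given the $\xi_j$,

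$$\mathbb E(2X-1)=\vartheta\sum_je_js_jp_j,$$

$$\mathbb E\big[(2X-1)(Y-\tfrac12)\big]=\vartheta\sum_js_jp_j\,\big|(j+\tfrac12)h-\tfrac12\big|.$$

Both sums have prior variance $O(h)$. By (5.2), $p_j$ and $p_{k-1-j}$ are the same function of their parameter, so the first sum has mean zero. Also,

$$\int p_j\,d\sigma\ge\frac h{18}-\frac h{200}\ge\frac h{20},$$

so the second sum has mean at least $1/80$.

It follows that $\mu\{1\}\to\frac12$ in prior probability. With prior probability tending to one,

$$\vartheta\,(r(1)-r(0))\ge1/50. \tag{5.4}$$

*Third step: indistinguishability.* Consider a Poisson sample of mean size $nG$, so that the observations have intensities $nQ_a^\circ$. Under either prior the blocks are independent. The censored observations, without their covariates, have a fixed law.

Within a block, the remaining information consists of the uncensored counts $(N_1,N_3,N_5)$ and, if $N_3\ge1$, the common covariate value on $I_3$. The total variation distance between the two mixtures for this block is therefore

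$$\sum_{\mathbf m:\,m_3\ge1}\Big|\int P_{\mathbf m}\,d\sigma\Big|,\qquad P_{\mathbf m}(\xi)=\prod_{i=1,3,5}e^{-ng_i}\frac{(ng_i)^{m_i}}{m_i!}. \tag{5.5}$$

Extend these functions to complex $\xi$ with $|\xi|\le4$, so that $|\omega_j|\le h^2/20$. The right sides of (5.2) are contractions of the discs $|v_i-a_i|\le1$. Their fixed points are analytic in $\xi$ and satisfy $|v_i-a_i|\le h$. By (5.3),

$$n(|g_1|+|g_3|+|g_5|)\le16nUh\le0.16D.$$

Hence $\sum_{\mathbf m}|P_{\mathbf m}(\xi)|\le e^{0.32D}$. By Cauchy's formula, the absolute values of the Taylor coefficients of order $s$, summed over $\mathbf m$, are at most $4^{-s}e^{0.32D}$.

When $m_3\ge1$, the constant term vanishes because $g_3=U\xi p_j$. The terms of orders $1,\dots,D$ integrate to zero against $\sigma$. So (5.5) is at most

$$\sum_{s>D}4^{-s}e^{0.32D}\le e^{-D}\le\frac1n.$$

The two mixtures for the whole Poisson sample are within $k/n\to0$ in total variation.

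Since $G\ge2$, the Poisson sample has at least $n$ observations with probability tending to one. Apply $\tilde r_n$ to $n$ of them chosen at random. Averaged over $\vartheta$, the event $\vartheta(\tilde r_n(1)-\tilde r_n(0))\le0$ has probability at least $\frac12-o(1)$. When this event and (5.4) hold and $\frac13\le\mu\{1\}\le\frac23$, the loss is at least $1/15000$. This proves the theorem. □

**Remark 5.5.** The obstruction in this family needs both an unknown censoring law and the loss of the censored covariates. If the censoring law is known, Theorem 4.3 with the true weights gives consistency, since $n\beta\to\infty$. If all covariates are kept, the construction gives $\mathbb P(A=1\mid Y=y)=y+O(h)$. The frequency of right censoring in each covariate group then estimates $r$ consistently.

## 6. Conclusion

For uniform consistency of self-consistent weighted least squares, the constant $b$ in the positivity hypothesis of [6] can be replaced by any sequence much larger than $n^{-2/3}$, provided that $\mathcal V_n=o(nb)$ and the approximation error vanishes. It cannot be taken of order $n^{-2/3}$, even in a linear model with a binary covariate. Self-consistent weights already have the best possible $L_1$ accuracy up to a constant, and other complete-case methods can gain at most a logarithmic factor in the threshold.

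We have not determined whether such a logarithmic gain is attainable. Above the threshold, the exact order of the worst-case regression risk in the binary linear model also remains open. Our bounds place it between $(nb^{3/2})^{-1}$ and $(nb^{3/2})^{-1/2}$.
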